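\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\conv}{\operatorname{conv}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}

\begin{document}

\title[Mean width of perturbed random polytopes]{A Short Proof of Mean Width Estimates for Perturbed Log-Concave Random Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X_1,\dots,X_N$, $2\le N\le e^{\sqrt n}$, be independent copies of an isotropic log-concave random vector in $\R^n$. We give a short proof of the estimates of Alonso-Guti\'errez and Prochno for the expected mean width of $\conv\{\pm y_iX_i\}$, when $y$ is standard Gaussian, uniform on the unit sphere, or uniform on the unit ball of $\ell_p^N$, $1\le p<\infty$. The proof uses the Chevet--Gordon inequality and basic properties of log-concave densities. It does not invoke the central limit theorem for log-concave vectors, Paouris' estimates, or Orlicz norms. We also show that the $p$-stable estimate in the arXiv version of their paper fails as stated, and we prove a substitute.
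\end{abstract}

\maketitle

\section{Introduction and notation}

Convex hulls of random points have been studied since Sylvester's four-point problem, and their asymptotic theory goes back to R\'enyi and Sulanke \cite{RS}. In high dimensions one looks for estimates of their volume, mean width and other parameters with constants that do not depend on the dimension. Motivated in part by the smoothed analysis of Spielman and Teng \cite{ST}, Alonso-Guti\'errez and Prochno \cite{AP} determined how the expected mean width changes when each point is multiplied by a random weight. The purpose of this note is to give a simpler proof of their result. We refer to the statements of \cite{AP} by their numbers in the arXiv version.

We first fix the notation. A random vector $X$ in $\R^n$ is log-concave if it has a density $e^{-V}$ with $V:\R^n\to(-\infty,\infty]$ convex. It is isotropic if it has mean zero and identity covariance. For independent copies $X_1,X_2,\dots$ of $X$ and for $y\in\R^N$, put
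$$
K_N=\conv\{\pm X_1,\dots,\pm X_N\},\qquad K_{N,y}=\conv\{\pm y_1X_1,\dots,\pm y_NX_N\}.
$$
The support function and the mean width of a convex set $K$ are
$$
h_K(z)=\sup_{x\in K}\langle x,z\rangle,\qquad w(K)=\int_{S^{n-1}}h_K\,d\sigma,
$$
where $\sigma$ is the uniform probability measure on the sphere. The quantity to be estimated is
$$
f(y)=\E_{X_1,\dots,X_N}\,w(K_{N,y}).
$$

The main theorem concerns Gaussian weights.

\begin{thm}\label{thm:gauss}
There are absolute constants $c_1,c_2>0$ with the following property. If $X$ is isotropic and log-concave in $\R^n$, $2\le N\le e^{\sqrt n}$, and $G$ is a standard Gaussian vector in $\R^N$, then for all $t>0$
$$
\Pro\left(c_1(1-t)\le\frac{f(G)}{\log N}\le c_2(1+t)\right)\ge1-N^{-t^2}.
$$
\end{thm}

The same argument handles two families of dependent weights.

\begin{thm}\label{thm:sphere}
There are absolute constants $c_1,c_2>0$ with the following property. If $X$ is isotropic and log-concave in $\R^n$, $2\le N\le e^{\sqrt n}$, and $u$ is uniform on $S^{N-1}$, then for all $t>0$
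$$
\Pro\left(c_1(1-t)\le\frac{\sqrt N\,f(u)}{\log N}\le c_2(1+t)\right)\ge1-N^{-t^2}.
$$
\end{thm}

\begin{thm}\label{thm:ball}
There are absolute constants $c_1,c_2>0$ with the following property. If $X$ is isotropic and log-concave in $\R^n$, $2\le N\le e^{\sqrt n}$, $1\le p<\infty$, and $y$ is uniform on the unit ball $B_p^N$ of $\ell_p^N$, then for all $t>0$
$$
\Pro\left(c_1(1-t)\le\frac{N^{1/p}f(y)}{(\log N)^{\frac1p+\frac12}}\le c_2(1+t)\right)\ge1-N^{-t^p}.
$$
\end{thm}

These statements contain Theorems 1.1--1.3 of \cite{AP}. There it is also assumed that $N\ge n$, and the exponents of $1/N$ are $ct^2$, $ct^2$ and $(ct)^p/p$.

Theorem 1.4 of \cite{AP}, on $p$-stable weights, is false as stated. (This case is not mentioned in the abstract of the journal version.) The next result confirms its order of magnitude $N^{1/p}$ but rules out its probability bound, as we explain at the end of Section \ref{sec:random}.

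\begin{thm}\label{thm:stable}
Let $X$ be isotropic and log-concave in $\R^n$, let $N\ge1$ and $0<p<2$, and let $\xi\in\R^N$ have independent coordinates with characteristic function $e^{-|x|^p}$. Then for all $s\ge N^{-1/p}$
$$
1-e^{-c_ps^{-p}}\le\Pro\big(f(\xi)>sN^{1/p}\big)\le3s^{-p},
$$
where $c_p>0$ depends only on $p$.
\end{thm}

The proof in \cite{AP} computes the mean of $f$ and then applies a concentration inequality for each law of the weights. The upper bound for the mean comes from Paouris' estimate for $L_q$-centroid bodies \cite{Pa}. The lower bound is split into two cases. For $N\le n^2$ it uses Orlicz norms and Klartag's central limit theorem \cite{K}. For $N>n^2$ it uses a random matrix estimate and a net argument to place a centroid body inside the perturbed polytope.

Our proof has two steps. Write $W_m=\E w(K_m)$, and let $y_1^*\ge\dots\ge y_N^*$ be the numbers $|y_i|$ in decreasing order. Since $h_{K_{N,y}}(\theta)=\max_i|y_i|\,|\langle X_i,\theta\rangle|$ and the $X_i$ are independent and identically distributed,
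\begin{equation}\label{eq:sandwich}
y_m^*\,W_m\le f(y)\le y_1^*\,W_N\qquad(1\le m\le N).
\end{equation}
The first step is to take $m=\lfloor\sqrt N\rfloor$. For the weights in Theorems \ref{thm:gauss}--\ref{thm:ball}, the two sides then typically have the same order, so the weights and the points can be treated separately. The second step is a direct proof that $W_m$ has order $\sqrt{\log(m+1)}$ for all $m\le e^{\sqrt n}$, including $m<n$. One Gaussian projection to dimension about $\log m$ gives both the upper and the lower bound.

The order of $W_m$ is known for $n\le m\le e^{\sqrt n}$. It was found by Dafnis, Giannopoulos and Tsolomitis \cite{DGT} for $m\ge n^2$, and the range was completed in \cite{AP1,AP2}. Those proofs depend on Paouris' results, and \cite{AP1} also on the central limit theorem. We use none of them. The work closest to ours in method is the short proof of Paouris' inequality by Adamczak, Lata{\l}a, Litvak, Oleszkiewicz, Pajor and Tomczak-Jaegermann \cite{ALLOPT}, which follows the scheme of \cite{Pa}. The ideas behind our upper bound come from there: symmetrize, project, apply Gordon's inequality, and measure a level set of the density. We apply them to the expected convex hull (see \cite{FV}) in place of a centroid body, and we observe that the same projection yields the lower bound. The relation between mean width and radii of projections was used in the opposite direction in \cite[Section 4]{GHT}.

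Section \ref{sec:prelim} lists the classical facts that we quote. Section \ref{sec:random} contains the proofs of the theorems, and Section \ref{sec:arbitrary} records a consequence for deterministic weights.

The letters $c,C,c_1,\dots$ denote positive absolute constants, which may differ between occurrences, and $a\sim b$ means $ca\le b\le Ca$. We write $|\cdot|$ for the Euclidean norm and for volume, and $G_d$ for a standard Gaussian vector in $\R^d$.

\section{Preliminary Results}\label{sec:prelim}

We need two basic properties of log-concave vectors. The first is due to Pr\'ekopa \cite{Pr}. The second is a standard form of Borell's lemma (\cite{B}; see \cite[Appendix III]{MS}).

\begin{thm}\label{thm:logconcave}
Let $X$ be a log-concave random vector in $\R^n$.
\begin{enumerate}
\item[(a)] The image of $X$ under a linear map onto $\R^k$ is log-concave.
\item[(b)] If $X$ is isotropic and $\theta\in S^{n-1}$, then $\E e^{|\langle X,\theta\rangle|/C}\le2$ and $\E|\langle X,\theta\rangle|\ge c$.
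\end{enumerate}
\end{thm}

By (b), Jensen's inequality and $|x|\ge\|x\|_1/\sqrt n$, an isotropic log-concave vector satisfies, for $\theta\in S^{n-1}$,
\begin{equation}\label{eq:borell}
\E\max_{i\le m}|\langle X_i,\theta\rangle|\le C\log(2m),\qquad c\sqrt n\le\E|X|\le\sqrt n,\qquad W_1\ge c.
\end{equation}

The next result is the Chevet--Gordon inequality (\cite{G}; see also \cite[Section 3.3]{LT}). It holds for every norm and does not involve log-concavity.

\begin{thm}\label{thm:gordon}
Let $\|\cdot\|$ be a norm on $\R^n$ with $\|z\|\le L|z|$ for all $z$. Let $1\le k\le n$, and let $A$ be an $n\times k$ matrix with independent standard Gaussian entries. Then
$$
\E\|G_n\|-L\sqrt k\le\E\min_{v\in S^{k-1}}\|Av\|\le\E\max_{v\in S^{k-1}}\|Av\|\le\E\|G_n\|+L\sqrt k.
$$
\end{thm}

These are the only theorems quoted in the proof of Theorem \ref{thm:gauss}. For Theorems \ref{thm:sphere} and \ref{thm:ball} we also use polar integration in the following form (see \cite[Lemma 1]{SZ}). Let $Z\in\R^N$ have independent coordinates with density
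\begin{equation}\label{eq:density}
\frac{e^{-|s|^p}}{2\Gamma(1+1/p)}\qquad(1\le p<\infty),
\end{equation}
and let $R$ be independent of $Z$ with $\Pro(R\le r)=r^N$ for $0\le r\le 1$. Then $RZ/\|Z\|_p$ is uniform on $B_p^N$. Note that $\frac12\le\Gamma(1+1/p)\le1$.

\section{Random Perturbations of Random Polytopes}\label{sec:random}

We begin with $5^k$ points in $\R^k$. In this situation volume comparisons lose only constant factors.

\begin{lemma}\label{lem:low}
Let $Y$ have an even log-concave density on $\R^k$. Let $Y_1,\dots,Y_m$ be $m=5^k$ independent copies of $Y$, and put $h(v)=\E\max_{i\le m}|\langle Y_i,v\rangle|$. Then
$$
\frac1{800}\min_{S^{k-1}}h\le\E|Y|\le8\max_{S^{k-1}}h.
$$
\end{lemma}

\begin{proof}
Write the density as $\rho e^{-V}$, where $\rho>0$ and $V$ is convex and even with $V(0)=0$. Then $V\ge0$, and $V(sx)\le sV(x)$ for $0<s\le1$. Hence
$$
\E e^{V(Y)/2}=\rho\int e^{-V(x)/2}\,dx\le\rho\int e^{-V(x/2)}\,dx=2^k.
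$$
By Jensen's inequality,
$$
\E\max_{i\le m}V(Y_i)\le2\log(m2^k)=k\log100=:a.
$$
The set $D=\{V\le a\}$ is convex and symmetric, and it contains $x/(1+V(x)/a)$ whenever $V(x)<\infty$. Therefore
$$
h(v)\le h_D(v)\,\E\max_{i\le m}\big(1+V(Y_i)/a\big)\le2h_D(v).
$$
So $D$ contains the open centered ball of radius $r=\frac12\min_{S^{k-1}}h$. The density is at least $100^{-k}\rho$ on $D$ and at most $\rho$ everywhere. With Markov's inequality this gives
$$
100^{-k}\rho\,r^k|B_2^k|\le1\le2\,\Pro(|Y|\le2\E|Y|)\le2\rho\,(2\E|Y|)^k|B_2^k|.
$$
Thus $r\le400\,\E|Y|$, which is the first inequality.

For the second we use a standard estimate for independent maxima (cf.\ \cite[Section 6.2]{LT}). Let $H=\max_{S^{k-1}}h$, fix $v\in S^{k-1}$, and put $\eta_i=|\langle Y_i,v\rangle|$. By Markov's inequality, $\Pro(\max_j\eta_j\le2H)\ge\frac12$. The events $E_i=\{\eta_i>2H\ge\max_{j\ne i}\eta_j\}$ are disjoint, so by independence
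$$
H\ge\sum_{i=1}^m\E\,\eta_i\mathbf 1_{E_i}\ge\frac m2\,\E\big(|\langle Y,v\rangle|-2H\big)_+.
$$
Let $U$ be a $\frac12$-net of $S^{k-1}$ with at most $5^k=m$ points. Then $|x|\le2\max_{v\in U}|\langle x,v\rangle|$ for all $x$, and so
$$
\tfrac12\E|Y|\le2H+\sum_{v\in U}\E\big(|\langle Y,v\rangle|-2H\big)_+\le4H.
$$
This is the second inequality.
\end{proof}

A Gaussian projection turns these bounds on the extreme directions into bounds on the average direction.

\begin{lemma}\label{lem:width}
Let $X$ be isotropic and log-concave in $\R^n$. Then $W_m\sim\sqrt{\log(m+1)}$ for $1\le m\le e^{\sqrt n}$.
\end{lemma}

\begin{proof}
Let $X'$ be an independent copy of $X$. The vector $(X-X')/\sqrt2$ is isotropic, symmetric and log-concave. By Jensen's inequality and the triangle inequality, replacing $X$ by it changes $W_m$ by a factor of at most $\sqrt2$. We may thus assume that the density of $X$ is even.

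For $1\le k\le n$ consider the norm
$$
\|z\|=\E\max_{i\le5^k}|\langle X_i,z\rangle|\qquad(z\in\R^n).
$$
By \eqref{eq:borell}, $\|z\|\le Ck|z|$ and $\E\|G_n\|=\E|G_n|\,W_{5^k}\sim\sqrt n\,W_{5^k}$.

Let $A$ be an $n\times k$ standard Gaussian matrix independent of $X$. Almost surely it has rank $k$. For each such $A$, Lemma \ref{lem:low} applies to $Y=A^TX$, with $h(v)=\|Av\|$. Averaging over $A$, we obtain
$$
\frac1{800}\,\E\min_{v\in S^{k-1}}\|Av\|\le\E|A^TX|\le8\,\E\max_{v\in S^{k-1}}\|Av\|.
$$
The middle term equals $\E|X|\,\E|G_k|\sim\sqrt{nk}$. Theorem \ref{thm:gordon} with $L=Ck$ now gives
\begin{equation}\label{eq:two}
\sqrt k\left(c-\frac{Ck}{\sqrt n}\right)\le W_{5^k}\le C\sqrt k\left(1+\frac k{\sqrt n}\right).
\end{equation}

It remains to choose $k$, using that $W_m$ is nondecreasing in $m$. Let $\ell=\log_5(m+1)$, so that $\frac13\le\ell\le\sqrt n$. For the upper bound take $k=\lceil\ell\rceil\le\min\{n,3\ell\}$. For the lower bound take $k=\lfloor\varepsilon\ell\rfloor$, where $\varepsilon=\min\{\frac12,\frac c{2C}\}$ with $c,C$ as in \eqref{eq:two}. If $k\ge1$, then $5^k\le m$ and $W_m\ge\frac c2\sqrt k\ge\frac c2\sqrt{\varepsilon\ell/2}$. If $k=0$, then $\ell<1/\varepsilon$, and the bound on $W_1$ in \eqref{eq:borell} suffices.
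\end{proof}

The last lemma provides $\lfloor\sqrt N\rfloor$ large weights.

\begin{lemma}\label{lem:weights}
Let $N\ge2$, $m=\lfloor\sqrt N\rfloor$ and $1\le p<\infty$. If $Z\in\R^N$ has independent coordinates with density \eqref{eq:density}, then
$$
\Pro\big(Z_m^*<c(\log N)^{1/p}\big)\le\frac1{4N}.
$$
\end{lemma}

\begin{proof}
Let $0<c\le\frac18$, $a=c(\log N)^{1/p}$ and $q=\Pro(|Z_1|\ge a)$. Choose $m$ disjoint blocks of $m$ coordinates. If $Z_m^*<a$, then $|Z_i|<a$ throughout some block. Hence
$$
\Pro(Z_m^*<a)\le m(1-q)^m.
$$
The number $b=\frac18(\log N)^{1/p}$ satisfies $b\ge\max\{a,\frac1{12}\}$ and $(2b)^p\le\frac14\log N$. Thus $q\ge\int_b^{2b}e^{-s^p}ds\ge\frac1{12}N^{-1/4}$, and
$$
m(1-q)^m\le\sqrt N\,e^{-N^{1/4}/24}\le\frac1{4N}
$$
for $N\ge N_0$, where $N_0$ depends on neither $c$ nor $p$. For $N<N_0$ we have $m(1-q)^m\le2ma\le2cN_0^2$, so $c=1/(8N_0^3)$ works for every $N$.
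\end{proof}

We can now prove the theorems.

\begin{proof}[Proof of Theorems \ref{thm:gauss}, \ref{thm:sphere} and \ref{thm:ball}]
Let $m=\lfloor\sqrt N\rfloor$. Since $m+1>\sqrt N$, Lemma \ref{lem:width} and \eqref{eq:sandwich} give
\begin{equation}\label{eq:det}
c\,y_m^*\sqrt{\log N}\le f(y)\le C\,y_1^*\sqrt{\log N}\qquad\text{for all }y\in\R^N.
\end{equation}
Suppose that a random vector $y$ satisfies, for some $\lambda>0$ and $p\ge1$,
\begin{equation}\label{eq:need}
\Pro(y_m^*<c\lambda)\le\frac1{2N},\qquad\Pro(|y_i|>3s\lambda)\le2N^{-s^p}\quad(s>0,\ i\le N).
\end{equation}
Take $s=3+t$, so that $s^p\ge3+t^p$. A union bound gives
$$
\Pro\big(y_1^*>9(1+t)\lambda\big)\le2N^{-2-t^p}\le\tfrac12N^{-t^p}.
$$
Together with \eqref{eq:det}, this shows that
$$
\Pro\left(c_1(1-t)\le\frac{f(y)}{\lambda\sqrt{\log N}}\le c_2(1+t)\right)\ge1-N^{-t^p}.
$$
Indeed, the lower inequality always holds if $t\ge1$, and it fails with probability at most $\frac1{2N}\le\frac12N^{-t^p}$ if $t<1$. So we only have to check \eqref{eq:need}.

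\smallskip
\emph{Gaussian weights.} Take $p=2$ and $\lambda=\sqrt{\log N}$. The vector $G$ has the law of $\sqrt2Z$, so the first condition follows from Lemma \ref{lem:weights}. The second follows from the bound $\Pro(|g|>r)\le2e^{-r^2/2}$ for a standard Gaussian variable $g$. This proves Theorem \ref{thm:gauss}.

\smallskip
\emph{The ball.} Take $\lambda=(\log N/N)^{1/p}$ and $y=RZ/\|Z\|_p$. Since $\E e^{\|Z\|_p^p/2}=2^{N/p}$, we have
$$
\Pro(\|Z\|_p^p>6N)\le(2e^{-3})^N\le10^{-N},\qquad\Pro(R<\tfrac1{10})=10^{-N}.
$$
Outside these two events $y_m^*\ge Z_m^*/(60N^{1/p})$. As $2\cdot10^{-N}\le\frac1{4N}$, Lemma \ref{lem:weights} gives the first condition.

For $0<r<1$, moving $x_i$ towards $0$ by $r$ maps $\{x\in B_p^N:|x_i|>r\}$ into $(1-r^p)^{1/p}B_p^N$, because $(|x_i|-r)^p\le|x_i|^p-r^p$. This map is injective and preserves volume, so $\Pro(|y_i|>r)\le(1-r^p)^{N/p}$. Hence
\begin{equation}\label{eq:cap}
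\Pro(|y_i|>r)\le e^{-Nr^p/p}\qquad\text{for all }r>0.
\end{equation}
Since $3^p\ge p$, the second condition follows. This proves Theorem \ref{thm:ball}.

\smallskip
\emph{The sphere.} Take $p=2$ and $\lambda=\sqrt{\log N/N}$. If $R$ is independent of $u$, then $Ru$ is uniform on $B_2^N$. As $R\le1$, the first condition passes from $Ru$ to $u$. As $\Pro(R\ge\frac12)\ge\frac12$, inequality \eqref{eq:cap} gives
$$
\Pro(|u_i|>r)\le2\,\Pro(|Ru_i|>r/2)\le2e^{-Nr^2/8},
$$
which implies the second condition. This proves Theorem \ref{thm:sphere}.
\end{proof}

The stable case needs none of the lemmas.

\begin{proof}[Proof of Theorem \ref{thm:stable}]
By isotropy, $\E\max_i|y_i\langle X_i,\theta\rangle|\le(\sum_iy_i^2)^{1/2}$ for $\theta\in S^{n-1}$. With \eqref{eq:sandwich} and \eqref{eq:borell} this gives
$$
c\,y_1^*\le f(y)\le|y|.
$$
Put $r=sN^{1/p}\ge1$. It is classical that $x^p\,\Pro(|\xi_1|>x)$ has a positive limit as $x\to\infty$ \cite[Property 1.2.15]{SaT}. Hence $\Pro(|\xi_1|>r/c)\ge c_pr^{-p}$, and
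$$
\Pro(f(\xi)\le r)\le(1-c_pr^{-p})^N\le e^{-c_ps^{-p}}.
$$
For the upper bound, let $G_N$ be independent of $\xi$. Since $\E\|G_N\|_p^p\le N$,
$$
\E e^{-|\xi|^2/(2r^2)}=\E e^{i\langle\xi,G_N\rangle/r}=\E e^{-\|G_N\|_p^p/r^p}\ge1-s^{-p}.
$$
Therefore $\Pro(f(\xi)>r)\le\Pro(|\xi|>r)\le s^{-p}/(1-e^{-1/2})\le3s^{-p}$.
\end{proof}

\begin{rmk}
Fix $\frac32<p<2$. For large $N$ the value $t=1$ is admissible in \cite[Theorem 1.4]{AP}, which would then give
$$
\Pro\big(f(\xi)>2c_2N^{1/p}\big)\le CN^{-1/p}\sqrt{\log N}\longrightarrow0.
$$
By Theorem \ref{thm:stable}, this probability is at least $1-e^{-c_p(2c_2)^{-p}}>0$ for all large $N$, whatever $n$ and $X$ are. So that statement cannot hold.
\end{rmk}

\section{A Lower Bound for Arbitrary Perturbations of Random Polytopes}\label{sec:arbitrary}

Proposition 4.1 of \cite{AP} bounds $f(y)$ from below in terms of the $k$ largest weights. It assumes $k\le n$ and restricts the ratios of these weights. Lemma \ref{lem:width} removes the restriction on the ratios and enlarges the range of $k$.

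\begin{proposition}
Let $X$ be isotropic and log-concave in $\R^n$, and let $y\in\R^N$. If $1\le k\le\min\{N,e^{\sqrt n}\}$ and $y_k^*>0$, then
$$
f(y)\ge c\sqrt{\log(k+1)}\left(\frac1k\sum_{i=1}^k\frac1{(y_i^*)^2}\right)^{-1/2}.
$$
\end{proposition}

\begin{proof}
Let $m=\lceil k/2\rceil$. By \eqref{eq:sandwich} and Lemma \ref{lem:width}, $f(y)\ge c\,y_m^*\sqrt{\log(k+1)}$. At least half of the numbers $y_1^*,\dots,y_k^*$ are at most $y_m^*$, so $\frac1k\sum_{i\le k}(y_i^*)^{-2}\ge\frac12(y_m^*)^{-2}$.
\end{proof}

\end{document}
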